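# Beyond Stable Rank: The Optimal Sample Size for Data Selection with Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Data selection replaces a training objective by a weighted sum over a few examples. The recent SRS-Sampling method gives a relative error $\epsilon$ near a gradient trajectory, with a stated sample size that is linear in the stable rank of the trajectory matrix and quadratic in a local condition number $\kappa$. In this paper, we determine the optimal sample size for non-negative smooth losses on an arbitrary compact region of the parameter space. We introduce a geometric quantity $\Gamma$, the "smooth complexity" of the region, and prove that loss-stratified sampling needs $O((\Gamma+\kappa\log(2/\delta))/\epsilon^2)$ examples, where $\delta$ is the failure probability. On every region whose radius is at least the natural length scale of the losses, we prove a matching lower bound, even against adaptive algorithms. When $\Gamma\gtrsim\kappa\log(\kappa/\epsilon)$, the bound $\Omega(\Gamma/\epsilon^2)$ holds for arbitrary weighted subsets. Finally, we evaluate $\Gamma$ on the trajectory ellipsoid for every spectrum. The optimal sample size can stay bounded while the stable rank tends to infinity.

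## 1 Introduction

**Data selection** asks for a sparse weight vector $\mu\ge0$ such that $\tilde F=\frac1n\sum_i\mu_if_i$ approximates the training objective $F=\frac1n\sum_{i=1}^nf_i$. The sensitivity framework (Langberg & Schulman, 2010; Feldman & Langberg, 2011) provides such weights, but its sample size involves a pseudo-dimension, which is huge for neural networks.

Local coresets require the approximation only near the current parameter $\theta_{\mathtt{ini}}\in\mathbb R^d$. For $L$-smooth losses on a ball of radius $R$, Huang et al. (2021) obtain $\tilde F\in(1\pm\epsilon)F$ with a sample size linear in $d$. Wang et al. (2021) replace $d$ by a doubling dimension. The paper *Bridging Between Stable Rank and Data Selection*, cited below as [SRS], restricts attention to a region $\mathbb T$ containing the Gradient Trajectory (GT). Its main theorem states the sample size

$$\tilde O\Big(\Big(\frac{\hbar+MR+LR^2}{m}\Big)^2\cdot\frac{\mathrm{sr}(D)}{\epsilon^2}\Big)\tag{1}$$

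for success probability $1-1/n$. Here $\hbar=F(\theta_{\mathtt{ini}})$, $M=\max_i\|\nabla f_i(\theta_{\mathtt{ini}})\|$, $m$ is the minimum of $F$ on the ball, and $\mathrm{sr}(D)$ is the stable rank of the GT matrix.

### 1.1 The Challenges and Our Contributions

Each of these results proposes a notion of dimension that is sufficient for sampling. We ask which one is also necessary:

*Which property of a training region determines the number of examples needed to approximate a smooth objective on it?*

There are two challenges. **First**, the usual arguments approximate a loss by its value at a nearby anchor. They pay for the distance to the anchor, which naturally leads to the Gaussian width and hence to the stable rank. To pay only for the squared distance, one must also estimate gradients at the anchors, without a factor $d$ and without losing the relative error. **Second**, a sharp lower bound must combine all length scales of an arbitrary region in one family of smooth losses.

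For the first challenge, we chain truncated Taylor polynomials. For the second, we hide a small bias along a random path in a tree extracted from the region. We obtain the following results.

- **Upper bound (Theorem 1).** A sample of size $O((\Gamma+\kappa\log(2/\delta))/\epsilon^2)$ suffices on every compact region. The same sample controls the error at all parameters outside the region.
- **Lower bound (Theorem 2).** This size is optimal on every region with $LR^2\ge m$, up to absolute constants in the size and in $\epsilon$.
- **Spectral formula (Theorem 3).** On the trajectory ellipsoid, $\Gamma$ is essentially $\max_j j\min(a_j,a_j^2)$, where the $a_j$ are the rescaled squared singular values of $D$. The stable rank corresponds to the larger quantity $\sum_ja_j$.

For example, suppose $D$ has rank $q$ and singular values $j^{-1/4}$, and $LR^2=m$. Then (1) is at least of order $\sqrt q/\epsilon^2$, whereas the optimal size at constant confidence is $\Theta(1/\epsilon^2)$.

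## 2 Preliminaries

Logarithms are natural, $\log_+=\max(\log,0)$, and $\mathbb B(x,r)$ is a closed Euclidean ball. The letters $c,C$ denote positive absolute constants whose values may change.

**Assumption 1** (Lipschitz Smoothness). *Each $f_i:\mathbb R^d\to[0,\infty)$ is $L$-smooth, that is, it has an $L$-Lipschitz gradient.*

This is the setting of [SRS], whose proof also uses non-negativity. Convexity is not assumed.

A *region* is a compact set $\mathbb T\ni\theta_{\mathtt{ini}}$, fixed before sampling. Let $0<m\le\min_{\mathbb T}F$, and put

$$R=\max_{\theta\in\mathbb T}\|\theta-\theta_{\mathtt{ini}}\|,\qquad \kappa_0=\frac{LR^2}{m},\qquad \kappa=\frac{\hbar+LR^2}{m}\ge1 .$$

If $m$ is the minimum of $F$ on $\mathbb T$ or on $\mathbb B(\theta_{\mathtt{ini}},R)$, then $\kappa\le2+2\kappa_0$ by Claim 1 (Section B.1).

**Definition 1** (Smooth Complexity). *A code is a countable set $V\subset\mathbb R^d$ of anchors with lengths $\ell:V\to[0,\infty)$ satisfying $\sum_{z\in V}e^{-\ell(z)}\le1$. Given a code $(V_k,\ell_k)$ for each $k\in\mathbb Z$, let*

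$$H_k(\theta)=\min\big\{\ell_k(z):z\in V_k,\ \|z-\theta\|\le2^k\sqrt{m/L}\big\},$$

*with $\min\emptyset=\infty$. Taking infima over all choices of codes, define*

$$A=\inf\sup_{\theta\in\mathbb T}\sum_{k\ge0}4^kH_k(\theta),\qquad B_\epsilon=\inf\sup_{\theta\in\mathbb T}\sum_{k<0,\ 4^k\ge\epsilon}4^k\sqrt{H_k(\theta)},\qquad \Gamma_\epsilon(\mathbb T)=A+B_\epsilon^2 .$$

**Remark 1.** When $2^k\sqrt{m/L}\ge R$, the *trivial code* $\{\theta_{\mathtt{ini}}\}$ with length $0$ gives $H_k=0$ on $\mathbb T$. At other scales, a net with equal lengths bounds $H_k$ by a log covering number. Hence $\Gamma_\epsilon$ is finite. Allowing unequal lengths is the majorizing measure idea of Fernique and Talagrand (see Talagrand, 2014).

The GT matrix $D\in\mathbb R^{T\times d}$ has the gradients of $T$ steps with learning rate $\eta$ as its rows. Let $\sigma_1\ge\dots\ge\sigma_d\ge0$ be its singular values, with $\sigma_1>0$, so that $\mathrm{sr}(D)=\sum_j\sigma_j^2/\sigma_1^2$. Let $S_j$ be the span of its first $j$ right singular vectors. The region in [SRS] is described informally, so we consider two precise versions.

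**Definition 2** (Trajectory Regions).

$$\mathbb T_{\mathtt{ell}}=\{\theta_{\mathtt{ini}}+(R/\sigma_1)D^\top w:\|w\|\le1\},$$

$$\mathbb T_{\mathtt{tube}}=\big\{\theta\in\mathbb B(\theta_{\mathtt{ini}},R):\mathrm{dist}(\theta-\theta_{\mathtt{ini}},S_{j-1})\le R\sqrt{\mathrm{sr}(D)/j}\ \text{ for all }1\le j\le d\big\}.$$

The ellipsoid contains all the iterates once $R\ge\eta\sqrt T\sigma_1$. The tube contains the ellipsoid. It is the set described by the distance estimates (84)–(85) of [SRS] when $R=\eta T\sigma_1$.

## 3 Method

We keep the exponential loss strata used by Chen (2009), Huang et al. (2021) and [SRS]. We split the budget among the strata at random, which makes the draws independent and identically distributed.

---

**Algorithm 1** Loss-Stratified Sampling

**Input:** the losses $f_i(\theta_{\mathtt{ini}})$ and a sample size $s$.

1. Let $j(i)$ be the least integer $j\ge0$ with $f_i(\theta_{\mathtt{ini}})\le2^j\hbar$.
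2. Set $W=\sum_i2^{j(i)}$ and $p_i=2^{j(i)}/W$.
3. Draw $s$ indices independently from $p$.

**Output:** the weights $\mu_i=(\text{number of draws of }i)/(sp_i)$.

---

The output has $\|\mu\|_0\le s$. The region enters only through the choice of $s$, and the codes are used only in the analysis.

## 4 Theoretical Analysis

We state the results here and give complete proofs in Section B.

### 4.1 Stratified Sampling for Loss Approximation

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$, and run Algorithm 1 with*

$$s\ge C\,\frac{\Gamma_{c\epsilon}(\mathbb T)+\kappa\log(2/\delta)}{\epsilon^2}.$$

*With probability at least $1-\delta$, simultaneously for all $\theta\in\mathbb R^d$,*

$$|\tilde F(\theta)-F(\theta)|\le\epsilon F(\theta)+CL\,\mathrm{dist}(\theta,\mathbb T)^2.\tag{2}$$

*In particular, $\tilde F\in(1\pm\epsilon)F$ on $\mathbb T$.*

**Training on the sample.** The iterates obtained by training on $\tilde F$ depend on the sample and may leave $\mathbb T$. Inequality (2) still applies to them, whatever the optimizer.

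**Proof idea.** At scale $k$, we replace each loss by its tangent plane at an anchor, or by zero if the loss there is below a multiple of $4^km$. Consecutive approximations differ by $O(4^km)$, and they differ only on examples whose loss is at least $4^km$. At large scales such examples are rare, which produces $A$. The small scales produce $B_\epsilon$.

### 4.2 A Matching Lower Bound

Fix $\mathbb T$, $L$ and $m$. Call a dataset *admissible* if it satisfies Assumption 1 and $F(\theta_{\mathtt{ini}})=\min_{\mathbb T}F=m$, so that $\kappa=1+\kappa_0$.

An *$s$-query algorithm* is a randomized algorithm that receives all the values $f_i(\theta_{\mathtt{ini}})$ and gradients $\nabla f_i(\theta_{\mathtt{ini}})$. It may then read at most $s$ adaptively chosen functions $f_i$ in full, and it outputs an arbitrary function $\hat F$. Algorithm 1 is a special case.

**Theorem 2.** *Let $\mathbb T$ be any region with $\kappa_0\ge1$, and let $0<\epsilon\le c$.*

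*(i) Let $0<\delta\le1/16$. Suppose that on every admissible dataset, an $s$-query algorithm achieves $\hat F\in(1\pm\epsilon)F$ on $\mathbb T$ with probability at least $1-\delta$. Then*

$$s\ge c\,\frac{\Gamma_{C\epsilon}(\mathbb T)+\kappa\log(2/\delta)}{\epsilon^2}.$$

*(ii) Suppose $\Gamma_{C\epsilon}(\mathbb T)\ge C\kappa\log(\kappa/\epsilon)$. There is an admissible dataset on which every $\mu\ge0$ with $\tilde F\in(1\pm\epsilon)F$ on $\mathbb T$ has $\|\mu\|_0\ge c\,\Gamma_{C\epsilon}(\mathbb T)/\epsilon^2$.*

Part (ii) covers every selection rule, including greedy and discrepancy methods with unlimited access to the data. It needs some condition on the region: if $\mathbb T$ is finite, Carathéodory's theorem gives an exact subset of size $|\mathbb T|+1$.

### 4.3 Gradient Trajectory and Its Spectrum

Put $a_j=\kappa_0\sigma_j^2/\sigma_1^2$ and

$$\Psi_\epsilon=\max\{\,j\min(a_j,a_j^2):a_j\ge\epsilon\,\},$$

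where an empty maximum is $0$.

**Theorem 3.** *For every nonzero $D$ and every $\epsilon\in(0,1)$,*

$$c\,\Psi_{16\epsilon}\le\Gamma_\epsilon(\mathbb T_{\mathtt{ell}})\le C(1+\Psi_{\epsilon/4}),\qquad \Gamma_\epsilon(\mathbb T_{\mathtt{tube}})\le C\kappa_0\,\mathrm{sr}(D)\log(2+\kappa_0).$$

Combining the three theorems, for $\kappa_0\ge1$, $\epsilon\le c$ and $\delta\le1/16$, the optimal number of queries on the trajectory ellipsoid is

$$\Theta\Big(\frac{\Psi_{\Theta(\epsilon)}+\kappa_0\log(2/\delta)}{\epsilon^2}\Big).\tag{3}$$

**Remark 2.** The lower bounds are worst-case over datasets for a given region. We do not claim that $D$ is the gradient trajectory of the hard dataset.

## 5 Comparisons

Since $ja_j\le\sum_ia_i$, we always have $\Psi_\epsilon\le\kappa_0\,\mathrm{sr}(D)$. On both trajectory regions, Theorem 1 with $\delta=1/n$ therefore removes $M$ from (1) and saves a factor $\kappa$, up to logarithms.

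On the ellipsoid, the further saving from replacing the stable rank is unbounded, as Table 1 shows.

Table 1: Spectra $\sigma_j=j^{-\gamma}$ of rank $q$, with $\kappa_0=1$. Entries are given up to constants depending on $\gamma$.

| Decay | $\mathrm{sr}(D)$, used in (1) | $\Psi_\epsilon$, used in (3) |
|---|---|---|
| $\gamma=0$ | $q$ | $q$ |
| $0<\gamma<1/4$ | $q^{1-2\gamma}$ | $\min(q,\epsilon^{-1/(2\gamma)})^{1-4\gamma}$ |
| $1/4\le\gamma<1/2$ | $q^{1-2\gamma}$ | $1$ |
| $\gamma=1/2$ | $\log(2q)$ | $1$ |

The first row describes a full $q$-dimensional ball. Thus a worst-case guarantee on the whole ball in the span of the gradients needs the rank of $D$. This is why Definition 2 uses smaller regions.

## 6 Conclusion

The smooth complexity characterizes the sample size for relative approximation of smooth objectives on every region with $LR^2\ge m$, and sampling by loss values attains it. For trajectory ellipsoids, the explicit formula (3) replaces the stable rank. We leave open the smallest size of an arbitrary weighted subset when $\Gamma\ll\kappa\log(\kappa/\epsilon)$, where full access to the data can help.

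## A Other Related Works

**Coresets with Additional Structure.** Karnin & Liberty (2019) use discrepancy to beat sampling for particular loss families. Alishahi et al. (2026) give optimal dimension-free sampling bounds for regularized classification. Cohen-Addad et al. (2026) use low-rank structure in the data embeddings to estimate the loss of the current model. In our setting, all the structure lies in the parameter region.

**Smooth Losses.** Claim 1 is the self-bounding property underlying the optimistic rates of Srebro et al. (2010) and Zhou et al. (2023). Those works compose a scalar loss with a class of predictors. Feldman (2016) proves dimension-dependent lower bounds by placing independent random perturbations on a packing. Our hard instance is a multiscale form of that idea.

**Chaining and Trees.** Truncation along a chain goes back to Ossiander (1987). Talagrand's ellipsoid theorem (Talagrand, 2014) shows that chaining functionals with squared distances are governed on ellipsoids by a maximum over the axes. Theorem 3 is a truncated, two-regime version of this fact, which we prove directly. Lemma 4 follows the route by which Mendel & Naor (2013) derive the majorizing measure theorem, including a fixed point step that they credit to Bednorz and Ball. Lemma 6 uses Ingster's second moment method, which Arias-Castro et al. (2008) applied to paths planted in trees.

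## B Proofs

We substitute $\theta_{\mathtt{ini}}+\sqrt{m/L}\,\theta$ for $\theta$ and divide the losses by $m$. From now on,

$$\theta_{\mathtt{ini}}=0,\qquad L=m=1,\qquad\kappa_0=R^2,\qquad\kappa=\hbar+R^2,$$

and the radius at scale $k$ is $2^k$.

### B.1 Theoretical Guarantee for Stratified Sampling

We use the vector Bernstein inequality, a consequence of Pinelis (1994, Theorem 3.4). Let $X_1,\dots,X_s$ be independent copies of a random vector $X$ in a Euclidean space, with $\|X\|\le b$. For every $t>0$, with probability at least $1-2e^{-t}$,

$$\Big\|\frac1s\sum_iX_i-\mathbb EX\Big\|\le\sqrt{\frac{2t\,\mathbb E\|X\|^2}{s}}+\frac{2bt}{s}.\tag{4}$$

**Claim 1.** *If $g\ge0$ is $1$-smooth, then $\|\nabla g(z)\|^2\le2g(z)$ and $\sqrt{g(\theta)}\le\sqrt{g(z)}+\|\theta-z\|/\sqrt2$ for all $\theta,z$.*

*Proof.* Smoothness gives $0\le g(\theta)\le g(z)+\langle\nabla g(z),\theta-z\rangle+\frac12\|\theta-z\|^2$. The choice $\theta=z-\nabla g(z)$ gives the first bound. By that bound, the right side is at most $(\sqrt{g(z)}+\|\theta-z\|/\sqrt2)^2$. $\square$

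Define the truncated Taylor polynomial

$$\mathsf T_{k,z}g(\theta)=\mathbf 1\{g(z)\ge9\cdot4^k\}\,\big(g(z)+\langle\nabla g(z),\theta-z\rangle\big).$$

**Lemma 1.** *Let $g\ge0$ be $1$-smooth and $\|\theta-z\|\le2^{k+1}$. Then*

$$|g(\theta)-\mathsf T_{k,z}g(\theta)|\le20\cdot4^k,\qquad\|\nabla g(\theta)-\nabla\mathsf T_{k,z}g\|\le7\cdot2^k .$$

*Moreover, $\mathsf T_{k,z}g$ vanishes identically unless $g(\theta)\ge4^k$.*

*Proof.* If $g(z)\ge9\cdot4^k$, smoothness bounds the two errors by $2\cdot4^k$ and $2\cdot2^k$. Claim 1 also gives $\sqrt{g(\theta)}\ge(3-\sqrt2)2^k\ge2^k$. Otherwise the polynomial is zero, and Claim 1 gives $g(\theta)\le(3+\sqrt2)^24^k\le20\cdot4^k$ and $\|\nabla g(\theta)\|\le\sqrt{40}\cdot2^k$. $\square$

For a triple $(k,z,z')$, consider the affine function $U=\mathsf T_{k,z}g-\mathsf T_{k+1,z'}g$ and its coefficient vector

$$X_{k,z,z'}(g)=(U(z),\,2^k\nabla U)\in\mathbb R^{1+d}.$$

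Call $\theta$ a *witness* of the triple if $\|\theta-z\|\le2^{k+1}$ and $\|\theta-z'\|\le2^{k+2}$.

**Lemma 2.** *Let $g\ge0$ be $1$-smooth and let $\theta$ be a witness. Then $X=X_{k,z,z'}(g)$ satisfies*

$$\|X\|\le163\cdot4^k\,\mathbf 1\{g(\theta)\ge4^k\}.$$

*Also, $U(\theta)=\langle X,v\rangle$ for a vector $v$ that does not depend on $g$ and has $\|v\|\le\sqrt5$.*

*Proof.* Lemma 1 at scales $k$ and $k+1$ gives $|U(\theta)|\le100\cdot4^k$ and $\|\nabla U\|\le21\cdot2^k$. Hence $|U(z)|\le142\cdot4^k$. It also gives $U\equiv0$ when $g(\theta)<4^k$. Finally, take $v=(1,2^{-k}(\theta-z))$. $\square$

**Proof of Theorem 1.**

*Setup.* Since $2^{j(i)}\le1+2f_i(0)/\hbar$, we have $W\le3n$. For a random index $i\sim p$, put $g=f_i/(3np_i)$. The multiplier $1/(3np_i)$ is at most $2^{-j(i)}$. So $g$ is non-negative and $1$-smooth, with $g(0)\le\hbar$. Writing $\mathbb E_s$ for the average over the $s$ draws, we have $F=3\mathbb Eg$ and $\tilde F=3\mathbb E_sg$.

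Let $c_0=1/4000$ and $\Lambda=\Gamma_{c_0\epsilon}+\kappa\log(2/\delta)$. Let $k_0<0$ be the least integer with $4^{k_0}\ge c_0\epsilon$, and let $K\ge0$ be the least integer with $4^K\ge\kappa$. Choose codes that attain $A$ and $B_{c_0\epsilon}$ within an additive $1$ and are trivial for $k\ge K$. Since $g(0)\le4^K$, we have $\mathsf T_{k,0}g\equiv0$ for $k\ge K$.

*The good event.* Consider all triples with $k_0\le k<K$, $z\in V_k$ and $z'\in V_{k+1}$ that have a witness. Apply (4) to each $X_{k,z,z'}(g)$, with $b=163\cdot4^k$ and

$$t=\ell_k(z)+\ell_{k+1}(z')+(K-k)+\log(2/\delta).$$

The failure probabilities sum to at most $\delta\sum_{i\ge1}e^{-i}\le\delta$. Assume that none of these inequalities fails.

*The chain.* Fix $\theta\in\mathbb R^d$, a nearest point $\theta'\in\mathbb T$, and $\rho=\|\theta-\theta'\|$. Let $k_1$ be the least integer $k\ge k_0$ with $2^k\ge\rho$. Then $4^{k_1}\le4c_0\epsilon+4\rho^2$.

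Let $z_k$ attain $H_k(\theta')$. For $k\ge k_1$ we have $\|\theta-z_k\|\le2^{k+1}$, so $\theta$ is a witness of $(k,z_k,z_{k+1})$. Let $U_k$ be the corresponding affine function. Telescoping gives

$$g(\theta)=\big(g(\theta)-\mathsf T_{k_1,z_{k_1}}g(\theta)\big)+\sum_{k_1\le k<K}U_k(\theta).$$

Put $q_k=\Pr[g(\theta)\ge4^k]$ and $t_k=H_k(\theta')+H_{k+1}(\theta')+(K-k)+\log(2/\delta)$. Lemmas 1 and 2 and the good event yield

$$|\tilde F(\theta)-F(\theta)|\le120\cdot4^{k_1}+C\sum_{k_0\le k<K}4^k\Big(\sqrt{\frac{q_kt_k}{s}}+\frac{t_k}{s}\Big).\tag{5}$$

*Summing the scales.* The choice of codes and $K\le4^K\le4\kappa$ give

$$\sum_{0\le k<K}4^kt_k\le C\Lambda,\qquad\sum_{k_0\le k<0}4^k\sqrt{t_k}\le C\sqrt\Lambda .$$

Also $\sum_k4^kq_k\le\frac43\mathbb Eg(\theta)\le F(\theta)$. By Cauchy–Schwarz, the scales $k\ge0$ contribute at most $C(\sqrt{F(\theta)\Lambda/s}+\Lambda/s)$ to (5).

For $k_0\le k<0$, we use $q_k\le1$ and $4^kt_k\le(4^k\sqrt{t_k})^2/(c_0\epsilon)$. These scales contribute at most $C(\sqrt{\Lambda/s}+\Lambda/(\epsilon s))$.

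If $s\ge C\Lambda/\epsilon^2$ with $C$ large enough, the two contributions total at most $\frac\epsilon8(F(\theta)+1)$. Hence

$$|\tilde F(\theta)-F(\theta)|\le\tfrac\epsilon4(F(\theta)+1)+480\rho^2 .$$

Claim 1 applied to $F$ gives $1\le F(\theta')\le2F(\theta)+\rho^2$, and (2) follows. $\square$

### B.2 Lower Bound on an Arbitrary Region

Throughout this section, $R\ge1$ and $\epsilon$ is below a small absolute constant. We specify the hard losses on a finite set and then extend them. The next lemma is a special case of the theorem of Wells (1973), in the explicit form of Azagra et al. (2018). We include a proof because we need the extension to stay positive.

**Lemma 3.** *Let $Z\subset\mathbb R^d$ be finite, and let $y_x\ge1$ satisfy $|y_x-y_{x'}|\le\frac14\|x-x'\|^2$ for $x,x'\in Z$. There is a $1$-smooth $f\ge1$ on $\mathbb R^d$ with $f(x)=y_x$ and $\nabla f(x)=0$ on $Z$.*

*Proof.* For a probability vector $w$ on $Z$, write $\bar x=\sum_xw_xx$. Define

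$$f(\theta)=\min_w\Big[\sum_xw_xy_x+\tfrac14\sum_xw_x\|x-\bar x\|^2+\tfrac12\|\theta-\bar x\|^2\Big]\ge1 .$$

Expanding the squares gives $f(\theta)+\frac12\|\theta\|^2=\min_v[h(v)+\|\theta-v\|^2]$, where

$$h(v)=\min\Big\{\sum_xw_x\big(y_x+\tfrac14\|x\|^2\big):\bar x=2v\Big\}$$

is closed and convex. Thus $\nabla f(\theta)=\theta-2\,\mathrm{prox}_{h/2}(\theta)$. This map is $1$-Lipschitz because proximal maps are firmly nonexpansive.

At $\theta=x_0\in Z$, the bracket defining $f$ is at least $\sum_xw_x(y_x+\frac14\|x-x_0\|^2)\ge y_{x_0}$. The point mass at $x_0$ gives $f(\theta)\le y_{x_0}+\frac12\|\theta-x_0\|^2$ for all $\theta$. So $f(x_0)=y_{x_0}$ and $\nabla f(x_0)=0$. $\square$

We also use Mendel & Naor (2013, Theorem 1.1, with parameter $1/2$):

> There are absolute constants $\alpha,C_*\ge1$ with the following property. For every probability measure $\pi$ on a finite metric space $(X,\mathrm d)$, there are a subset $S$, a probability measure $\nu$ on $S$, and an ultrametric $u$ on $S$ such that $\mathrm d\le u\le\alpha\,\mathrm d$ on $S$, and $\nu(\mathbb B(x,r))\le\pi(\mathbb B(x,C_*r))^{1/2}$ for all $x\in X$ and $r\ge0$.

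We may assume that $\nu$ has full support on $S$. Fix

$$b=\frac1{4C_*},\qquad\beta=\frac{b^2}{32\alpha^2},\qquad C_0=\frac{80}{\beta},\qquad\Gamma=\Gamma_{C_0\epsilon}(\mathbb T).$$

In Lemmas 4–6 we assume $\Gamma>0$ and work in one of the following two cases, at least one of which holds.

- **Case A:** $A\ge\Gamma/2$. Put $G=A$, $\varphi(t)=t$ and $I=\{k\ge0:2^k<R\}$.
- **Case B:** $B_{C_0\epsilon}^2\ge\Gamma/2$. Put $G=B_{C_0\epsilon}$, $\varphi(t)=\sqrt t$ and $I=\{k<0:4^k\ge C_0\epsilon\}$.

In both cases $I$ is a finite interval of integers, $\varphi$ is increasing and subadditive, and $G=\inf\sup_{\theta\in\mathbb T}\sum_{k\in I}4^k\varphi(H_k(\theta))$.

**Lemma 4.** *There are a finite $S\subset\mathbb T$, a probability measure $\nu$ with support $S$, and an ultrametric $u$ on $S$ with $\|x-x'\|\le u(x,x')\le\alpha\|x-x'\|$, such that*

$$\sum_{k\in I}4^k\varphi\Big(\log\frac1{\nu(\mathbb B(x,b2^k))}\Big)\ge\frac G2\qquad\text{for all }x\in S.\tag{6}$$

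*Proof.* Let $X\subset\mathbb T$ be a finite $2^{\min I-1}$-net. For a probability measure $\pi$ on $X$, put

$$\Phi_x(\pi)=\sum_{k\in I}4^k\varphi\Big(\log\frac1{\pi(\mathbb B(x,2^{k-2}))}\Big)\in[0,\infty].$$

We first show that $\max_{x\in X}\Phi_x(\pi)\ge G$. For each $k\in I$, scan $X$ in decreasing order of $\pi(\mathbb B(x,2^{k-2}))$. Keep a point if its distance to every point already kept exceeds $2^{k-1}$. The balls of radius $2^{k-2}$ around the kept points are disjoint. So the kept points whose balls have positive mass form a code, with $\ell_k(z)=-\log\pi(\mathbb B(z,2^{k-2}))$.

Each $x\in X$ is within $2^{k-1}$ of a kept point whose ball is at least as heavy. If $x$ is the net point nearest to $\theta\in\mathbb T$, it follows that $H_k(\theta)\le-\log\pi(\mathbb B(x,2^{k-2}))$ for all $k\in I$. This proves $\max_x\Phi_x(\pi)\ge G$.

Map each $\pi$ to the set of probability measures supported in $\{x:\Phi_x(\pi)\ge G\}$. This set is nonempty and convex. The graph of the map is closed, since each $\Phi_x$ is continuous into $[0,\infty]$. Kakutani's fixed point theorem gives a $\pi$ with $\Phi_x(\pi)\ge G$ throughout its support.

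Apply the Mendel–Naor theorem on that support. Then $\nu(\mathbb B(x,b2^k))\le\pi(\mathbb B(x,2^{k-2}))^{1/2}$, and $\varphi(t/2)\ge\varphi(t)/2$ gives (6). $\square$

For $k\in I$, a *node* $v$ of level $k(v)=k$ is an equivalence class of the relation $u(x,x')\le b2^k$ on $S$. Nodes at different levels count as distinct. They form a forest under inclusion, and $w\succeq v$ means that $w$ is $v$ or an ancestor of $v$. We now cut this forest into many pieces, each retaining a constant fraction of $G$.

**Lemma 5.** *Let $N\ge4$ and $\Gamma\ge12R^2\log N$. There are at least $N/4$ disjoint sets $Z\subset S\setminus\{0\}$, called bundles. Each carries the measure $\nu_Z=\nu(\cdot\mid Z)$ and a forest of nodes with weights $\Delta_v\ge0$. With all sums restricted to the nodes of these forests, the following hold.*

*(a) $\sum_{w\succeq v}\Delta_w=\log(1/\nu_Z(v))$ for each node $v$ of $Z$.*

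*(b) $\sum_{v\ni x}4^{k(v)}\varphi(\Delta_v)\ge G/6$ for each $x\in Z$.*

*(c) For any bits $\xi_v\in\{0,1\}$, the values*

$$y_0=1,\qquad y_x=1+\beta\sum_{v\ni x}4^{k(v)}\xi_v\tag{7}$$

*satisfy the hypothesis of Lemma 3 on the union of $\{0\}$ and all the bundles. In particular, $1\le y_x\le2R^2$.*

*Proof.* We have $\sum_{k\in I}4^k\le\frac43R^2$ in Case A and $\sum_{k\in I}4^k\le\frac13$ in Case B. The hypothesis therefore gives

$$\sum_{k\in I}4^k\varphi(\log N)\le G/4.\tag{8}$$

Call a node *light* if $\nu(v)\le1/N$, and *top* if it is light and has no light proper ancestor. The level-$k$ node containing $x$ lies in $\mathbb B(x,b2^k)$. By (6) and (8), each $x$ lies in a light node. So the top nodes partition $S$.

Distinct top nodes of levels $k\ge k'$ are at Euclidean distance greater than $b2^k/\alpha$. Hence at most one top node $v$ meets $\mathbb B(0,b2^{k(v)}/(2\alpha))$, and we discard it. Group the others greedily into bundles of mass in $[1/N,2/N)$, discarding a remainder of mass below $1/N$. This gives at least $(N-2)/2\ge N/4$ bundles.

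The forest of a bundle consists of its light nodes. Put $\Delta_v=\log(1/\nu_Z(v))$ for a top node, and $\Delta_v=\log(\nu(\mathrm{parent}(v))/\nu(v))$ for any other light node. Then (a) holds by telescoping.

For $x\in Z$, let $v_k$ be the level-$k$ node containing $x$, and set $\Delta_{v_k}=0$ if it is not light. Since $\nu(Z)\ge1/N$, in either case

$$\log(1/\nu(v_k))\le\log N+\sum_{l\ge k}\Delta_{v_l}.$$

By (6), (8) and subadditivity, $G/2\le G/4+\frac43\sum_l4^l\varphi(\Delta_{v_l})$. This proves (b).

Two points $x,x'$ in the bundles share their node at every level with $b2^k\ge u(x,x')$. Therefore

$$|y_x-y_{x'}|\le\beta\sum_{k:\ b2^k<\alpha\|x-x'\|}4^k\le\tfrac43\beta(\alpha/b)^2\|x-x'\|^2\le\tfrac14\|x-x'\|^2 .$$

If the top node of $x$ has level $k$, then $\|x\|>b2^k/(2\alpha)$. So $y_x-1\le\frac43\beta4^k\le\frac14\|x\|^2$, which proves (c). $\square$

**Lemma 6.** *There is an absolute constant $c_1>0$ with the following property. Let $Z$ be a bundle, $1\le s\le c_1\Gamma/\epsilon^2$ and $n\ge80R^4s/\epsilon^2$. There is a distribution of $n$ bit vectors on the nodes of $Z$ such that every algorithm that adaptively reads at most $s$ of them and outputs $\hat F$ satisfies*

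$$\Pr[\hat F\in(1\pm2\epsilon)F\text{ on }Z]\le3/5 .$$

*Here $F$ is the average of the $n$ value vectors given by (7).*

*Proof.* We will choose numbers $0\le\gamma_v\le p_v\le\frac12$. Under the *null* law, the bits are independent and $\xi_v$ has mean $p_v$. Under the law *planted at $x$*, the mean is raised to $p_v+\gamma_v$ at the nodes containing $x$. With probability $\frac12$, we draw $n$ independent null vectors. Otherwise we draw one $x\sim\nu_Z$, and then $n$ independent vectors planted at $x$.

Let $\bar y_x$ and $\bar y_x^+$ be the means of $y_x$ under the null law and under the law planted at $x$. We require

$$2s\gamma_v^2/p_v\le\Delta_v/26,\qquad\bar y^+_x\ge(1+20\epsilon)\bar y_x,\tag{9}$$

where nodes with $p_v=0$ are ignored.

*Case A.* Put $\tau=60\epsilon/\beta\le1$, $p_v=\min\{\frac12,\Delta_v/(52s\tau^2)\}$ and $\gamma_v=\tau p_v$. The first condition holds. If $p_v=\frac12$ for some $v\ni x$, then $\bar y_x-1\ge\beta/2$. Otherwise Lemma 5(b) gives $\bar y_x-1\ge\beta G/(312s\tau^2)\ge\beta/2$ for small $c_1$. Hence

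$$\frac{\bar y_x^+-\bar y_x}{\bar y_x}=\tau\,\frac{\bar y_x-1}{\bar y_x}\ge\frac{\tau\beta}3=20\epsilon .$$

*Case B.* Put $p_v=\frac12$ and $\gamma_v=\min\{\frac12,\sqrt{\Delta_v/(104s)}\}$. The first condition holds, and $\bar y_x\le2$. If $\gamma_v=\frac12$ for some $v\ni x$, then $\bar y_x^+-\bar y_x\ge\beta C_0\epsilon/2=40\epsilon$. Otherwise Lemma 5(b) gives $\bar y_x^+-\bar y_x\ge\beta G/(6\sqrt{104s})\ge40\epsilon$ for small $c_1$. So (9) holds in both cases.

*The observations are close in law.* Given the chosen law, the vectors are i.i.d. By relabelling them in the order read, we may assume that the algorithm reads the first $s$.

Let $\chi^2$ be the chi-squared divergence of the planted mixture from the null law on these $s$ vectors. For independent $x,x'\sim\nu_Z$, let $\omega$ be the $\nu_Z$-mass of their lowest common node in the bundle's forest, or $1$ if there is none. By independence of the bits, (9) and Lemma 5(a),

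$$1+\chi^2=\mathbb E\prod_{v\ni x,x'}\Big(1+\frac{\gamma_v^2}{p_v(1-p_v)}\Big)^s\le\mathbb E\,\omega^{-1/26}.$$

For fixed $x$ and $t<1$, the event $\omega\le t$ forces $x'$ into the largest node that contains $x$ and has $\nu_Z$-mass at most $t$. So $\Pr[\omega\le t]\le t$, and

$$\mathbb E\,\omega^{-1/26}\le\int_0^1t^{-1/26}\,dt=\frac{26}{25}.$$

The total variation distance is therefore at most $\frac12\sqrt{\chi^2}\le\frac1{10}$.

*The objectives are far apart.* Couple the null and planted experiments so that their first $s$ vectors agree with probability at least $\frac9{10}$. Use the same internal randomness in both. Given $x$, draw the other $n-s$ vectors of each experiment independently. Let $F^0$ and $F^+$ be the two objectives.

In each of $F^0(x)-\bar y_x$ and $F^+(x)-\bar y_x^+$, the first $s$ terms contribute at most $2R^2s/n\le\epsilon/2$ in absolute value. By Chebyshev's inequality, the remaining terms contribute more than $\epsilon/2$ in absolute value with probability at most $4R^4/(n\epsilon^2)\le\frac1{20}$.

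With probability at least $\frac45$, the two outputs thus coincide while

$$F^0(x)\le(1+\epsilon)\bar y_x,\qquad F^+(x)\ge(1+19\epsilon)\bar y_x .$$

No number is within a factor $1\pm2\epsilon$ of both. The two success probabilities therefore sum to at most $\frac65$, and their average is at most $\frac35$. $\square$

**Proof of Theorem 2.**

All the losses below come from Lemma 3 with $y_0=1$. The datasets are therefore admissible, and the values and gradients at $0$ reveal nothing. Also $\kappa=1+R^2\le2R^2$.

*Part (i), the confidence term.* Take $x\in\mathbb T$ with $\|x\|=R$, and set $y_x=1+R^2\xi/4$. Draw the $n$ bits independently, either all with mean $p=1/(2R^2)$ or all with mean $(1+\tau)p$, where $\tau=180\epsilon$. The mean of $y_x$ is then $\frac98$ or $\frac98(1+20\epsilon)$. For large $n$, the value $F(x)$ is within $\epsilon$ of this mean with probability at least $1-\delta$.

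Comparing $\hat F(x)$ with $\frac98(1+10\epsilon)$ gives a test whose two error probabilities are each at most $2\delta$. The Kullback–Leibler divergence between the laws of the $s$ observed bits is at most $2sp\tau^2=s\tau^2/R^2$. The Bretagnolle–Huber inequality states that the two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$. As $\delta\le1/16$, we obtain

$$s\ge\frac{R^2}{\tau^2}\log\frac1{8\delta}\ge c\,\frac{\kappa\log(2/\delta)}{\epsilon^2}.$$

*Part (i), the complexity term.* If $\Gamma<12R^2\log4$, the last bound already implies $s\ge c\Gamma/\epsilon^2$. Otherwise, take one bundle from Lemma 5 with $N=4$, and extend the values (7) by Lemma 3. Each loss is determined by its bit vector. If $s\le c_1\Gamma/\epsilon^2$, Lemma 6 gives a dataset on which the algorithm fails with probability at least $\frac25>\delta$. This proves (i).

*Part (ii).* Suppose $\Gamma\ge C_1\kappa\log(\kappa/\epsilon)$ for a large constant $C_1$. Set

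$$s=\lfloor c_1\Gamma/\epsilon^2\rfloor\ge1,\qquad n=\lceil80R^4s/\epsilon^2\rceil,\qquad N=\lceil16s\log n\rceil .$$

Then $\log N\le C(\log(\Gamma/\kappa)+\log(\kappa/\epsilon))$. For $C_1$ large enough, this gives $\Gamma\ge12R^2\log N$, so Lemma 5 applies.

Run the experiment of Lemma 6 independently on every bundle. For each $i\le n$, combine the $i$-th bit vectors of all the bundles, and extend (7) to a loss $f_i$.

For a fixed $w\in\mathbb R^n$ with $\|w\|_0\le s$, the estimate $\sum_iw_if_i$ reads at most $s$ vectors on each bundle. By independence, it lies in $(1\pm2\epsilon)F$ on all the bundles with probability at most $(3/5)^{N/4}<n^{-2s}$.

There are at most $n^{2s}$ such vectors $w$ whose entries are multiples of $\epsilon/(2R^2s)$ in $[0,2]$. Hence there is a dataset on which all of them fail.

Suppose that on this dataset, some $\mu\ge0$ with $\|\mu\|_0\le s$ gives $\tilde F\in(1\pm\epsilon)F$ on $\mathbb T$. Evaluating at $0$ shows that $\sum_i\mu_i/n\le2$. Round each $\mu_i/n$ down to a multiple of $\epsilon/(2R^2s)$. On the bundles, this changes $\tilde F$ by at most $\epsilon\le\epsilon F$, a contradiction. So every valid $\mu$ has $\|\mu\|_0\ge s+1\ge c_1\Gamma/\epsilon^2$.

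Since $\Gamma_\epsilon$ is non-increasing in $\epsilon$, the theorem holds with $C=\max(C_0,C_1)$. $\square$

### B.3 Smooth Complexity of the Trajectory Regions

We use the right singular vectors of $D$ as coordinates. Then $\mathbb T_{\mathtt{ell}}=\{x:\sum_jx_j^2/a_j\le1\}$, where $x_j=0$ if $a_j=0$.

For $x\in\mathbb R^d$ and $k\in\mathbb Z$, put $\tau_j^2=\sum_{i\ge j}x_i^2$, $r_k=2^{k-2}$, and

$$y_{jk}=\mathbf 1\{\tau_j>r_k\}\big(1+\log_+(jx_j^2/r_k^2)\big),\qquad Y_k(x)=\sum_jy_{jk}.$$

Since $\tau_j$ is non-increasing, $y_{jk}\ne0$ implies $Y_k(x)\ge j$. Summing geometric series gives

$$\sum_{k\in\mathbb Z}4^ky_{jk}\le C(\tau_j^2+jx_j^2).\tag{10}$$

**Lemma 7.** *For each $k$, there is a code in which every $x\in\mathbb R^d$ has an anchor within distance $2^{k-1}$ and of length at most $C(1+Y_k(x))$.*

*Proof.* For $1\le J\le d$ and $h\in\mathbb Z^J$, take the anchor $(r_k/\sqrt J)(h,0,\dots,0)$ with length

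$$(J+1)\log2+2\sum_{j\le J}\log(3+|h_j|).$$

For $J=0$, take the origin with length $\log2$. If an anchor is repeated, keep its shortest length. This is a code because $\sum_{i\in\mathbb Z}(3+|i|)^{-2}<1$.

Given $x$, let $J=\#\{j:\tau_j>r_k\}$. Round the first $J$ coordinates toward zero on the grid, and drop the others. Each of these two operations moves $x$ by at most $r_k$. Moreover,

$$2\log(3+|h_j|)\le2\log4+\log(J/j)+\log_+(jx_j^2/r_k^2).$$

The length bound follows from $\sum_{j\le J}\log(J/j)\le J$. $\square$

**Proof of Theorem 3.**

*Upper bound for the ellipsoid.* Use the codes of Lemma 7 when $2^k<R$, and the trivial code otherwise. Put $\Psi=1+\Psi_{\epsilon/4}$ and fix $\theta\in\mathbb T_{\mathtt{ell}}$.

For the scales $k\ge0$, let $x$ be the projection of $\theta$ onto the coordinates with $a_j\ge1/4$. Then $\|\theta-x\|\le\frac12\le2^{k-1}$, so $H_k(\theta)\le C(1+Y_k(x))$. Note that $\sum_j\tau_j^2=\sum_jjx_j^2$ and $R^2=a_1\le\Psi$. By (10),

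$$\sum_{k\ge0}4^kH_k(\theta)\le C\Big(R^2+\sum_jjx_j^2\Big)\le C\Big(\Psi+\max_{j:\,a_j\ge1/4}ja_j\Big)\le C\Psi .$$

For the scales $k<0$ with $4^k\ge\epsilon$, let $x$ instead be the projection onto the coordinates with $a_j\ge\epsilon/4$. Again $\|\theta-x\|\le2^{k-1}$, so $H_k(\theta)\le C(\Psi+Y_k(x))$. Since $Y_k\ge j$ whenever $y_{jk}\neq0$,

$$\sqrt{\Psi+Y_k}\le\sqrt\Psi+\frac{Y_k}{\sqrt{\Psi+Y_k}}\le\sqrt\Psi+\sum_j\frac{y_{jk}}{\sqrt{\Psi+j}} .$$

Using (10) and $\sum_{j\le i}(\Psi+j)^{-1/2}\le2i/\sqrt{\Psi+i}$, we get

$$\sum_{k<0,\ 4^k\ge\epsilon}4^k\sqrt{H_k(\theta)}\le C\Big(\sqrt\Psi+\sum_j\frac{jx_j^2}{\sqrt{\Psi+j}}\Big)\le C\Big(\sqrt\Psi+\max_{j:\,a_j\ge\epsilon/4}\frac{ja_j}{\sqrt{\Psi+j}}\Big).$$

Each term of the maximum is at most $\sqrt\Psi$. Indeed, $ja_j\le\Psi$ if $a_j\ge1$, and $ja_j^2\le\Psi$ otherwise. Hence $\Gamma_\epsilon\le C\Psi$.

*Lower bound for the ellipsoid.* Let $a_j\ge16\epsilon$, and choose $k$ with $\sqrt{a_j}/4<2^k\le\sqrt{a_j}/2$. Then $4^k\ge\epsilon$. The ellipsoid contains a $j$-dimensional ball of radius $\sqrt{a_j}$. By volume, covering it requires at least $2^j$ balls of radius $2^k$.

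A code has at most $e^h$ anchors of length at most $h$. So $\sup_\theta H_k(\theta)\ge j\log2$ for every code. This gives $A\ge cja_j$ if $k\ge0$, and $B_\epsilon^2\ge cja_j^2$ if $k<0$. Thus $\Gamma_\epsilon\ge c\Psi_{16\epsilon}$.

*The tube.* Use the same codes as in the upper bound. Put $\Sigma=R^2\mathrm{sr}(D)$ and let $x\in\mathbb T_{\mathtt{tube}}$, so that $\tau_j^2\le\Sigma/j$. Then $J=\#\{j:\tau_j>r_k\}\le\Sigma/r_k^2$. By Cauchy–Schwarz,

$$\sum_{2^i\le j<2^{i+1}}\sqrt j\,|x_j|\le\sqrt{2^{i+1}\Sigma}.$$

Since $\log_+t\le\sqrt t$, summing over the blocks with $2^i\le J$ gives

$$Y_k(x)\le J+\frac1{r_k}\sum_{j\le J}\sqrt j\,|x_j|\le J+\frac{C\sqrt{J\Sigma}}{r_k}\le\frac{C\Sigma}{4^k}.$$

For $2^k<R$ we have $\Sigma/4^k\ge1$, so $H_k(x)\le C\Sigma/4^k$. For the other scales, $H_k(x)=0$. Summing over $k$ gives $A\le C\Sigma\log(2+R^2)$ and $B_\epsilon\le C\sqrt\Sigma$, which completes the proof. $\square$
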